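\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\begin{frontmatter}

\title{On the ordered Banach spaces in which strongly cone paraconvex mappings are generically differentiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ be a closed convex cone in a Banach space $Y$. We show that all strongly cone paraconvex mappings from separable Banach spaces into $Y$ are generically G\^ateaux differentiable if and only if $K$ is normal and $C[0,1]$ has no positive isomorphic embedding into $Y$. The exceptional set is then covered by countably many Lipschitz hypersurfaces. For Banach lattices $Y$ we also characterize the pairs $(X,Y)$ for which all such mappings are generically Fr\'echet differentiable.
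\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $X$ and $Y$ are real Banach spaces, $\Omega\subset X$ is nonempty, open and convex, and $K\subset Y$ is a closed convex cone. We write $a\le_K b$ for $b-a\in K$. The cone is \emph{normal} if, for some $\gamma>0$, the relation $0\le_K a\le_K b$ implies $\|a\|\le\gamma\|b\|$. A continuous mapping $f:\Omega\to Y$ is \emph{strongly cone paraconvex} if there are $k\in K$, $C>0$ and a nondecreasing $\alpha:[0,\infty)\to[0,\infty)$ with $\lim_{t\downarrow0}\alpha(t)/t=0$ such that
\[
f(\lambda x+(1-\lambda)y)\le_K\lambda f(x)+(1-\lambda)f(y)+C\min\{\lambda,1-\lambda\}\alpha(\|x-y\|)k
\]
for $x,y\in\Omega$ and $\lambda\in[0,1]$. The case $\alpha\equiv0$ is that of \emph{$K$-convex} mappings.

\citet{Rol} proved generic differentiability of such mappings for $Y=\mathbb R^n$ and asked about infinite-dimensional $Y$. The following answer is our starting point.

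\begin{theorem}[\citet{BL}, Theorems 3.5 and 4.1]\label{th:BL}
Suppose that $X$ is separable, $Y$ is separable and reflexive, and $f:X\to Y$ is strongly cone paraconvex.
\begin{itemize}
\item[(i)] If $K$ is normal and $f$ is locally order bounded, then $f$ is G\^ateaux differentiable on a dense $G_\delta$ set.
\item[(ii)] If $X$ is Asplund and $K$ has a bounded base, then $f$ is Fr\'echet differentiable on a dense $G_\delta$ set.
\end{itemize}
\end{theorem}

For $K$-convex mappings the usual assumption is that $K$ is \emph{countably Daniell}, that is, decreasing sequences in $K$ converge in norm. Under assumptions of this kind generic differentiability was obtained by \citet{Bor82,Bor86} and \citet{Kir}, and \citet{VZ} showed that the exceptional sets are small in senses stronger than category. The assumption is tied to the existence of one-sided directional derivatives \citep{Nem}. These can fail to exist, for a suitable normal cone, as soon as $Y$ contains $c_0$ \citep{Les}. For real-valued functions see \citet{Zaj79,Zaj08}.

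Here we find the exact condition on $(Y,K)$, and it is strictly weaker than the Daniell property. A \emph{positive embedding} of $C[0,1]$ is a linear isomorphism onto a subspace of $Y$ which maps nonnegative functions into $K$. Theorem \ref{th:G} gives the following alternative.
\begin{itemize}
\item If $K$ is normal and there is no positive embedding of $C[0,1]$, then for separable $X$ every strongly cone paraconvex mapping is G\^ateaux differentiable outside countably many Lipschitz hypersurfaces.
\item Otherwise some continuous $K$-convex mapping of $(0,1)$ into $Y$ is nowhere differentiable.
\end{itemize}
Thus in Theorem \ref{th:BL}(i) order boundedness can be omitted, and ``separable and reflexive'' can be replaced by ``contains no isomorphic copy of $C[0,1]$''. No weaker condition on the Banach space $Y$ suffices.

The space $C[0,1]$ has appeared in a related role before. \citet{Mic} found a copy of it in every Banach space admitting a function on $[0,1]$ which is increasing with respect to a norming set and has uncountably many discontinuities. This is close to the case of our theorem in which $X=\mathbb R$ and $f$ is $K$-convex. Our main step is Proposition \ref{pr:sing}, which treats arbitrary separable domains without directional derivatives and without a reduction to countably many scalar functions.

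For Fr\'echet differentiability, \citet{Bor86} characterized the countably order complete Banach lattices in which all \emph{order bounded} convex operators on Asplund spaces are generically differentiable. Theorem \ref{th:F} solves the problem without order boundedness, for each pair of an infinite-dimensional space $X$ and a Banach lattice $Y$.

Section \ref{sec:pre} collects elementary estimates. Sections \ref{sec:G} and \ref{sec:F} contain the two characterizations, and Section \ref{sec:C} summarizes them.

\section{Preliminary facts}\label{sec:pre}

We denote by $B_X$ and $S_X$ the closed unit ball and the unit sphere of $X$. Let $K^*$ be the dual cone and $Q:=K^*\cap B_{Y^*}$. By the Hahn--Banach theorem, $\dist(y,K)=\max_{q\in Q}(-q(y))$. For $\eta\ge0$ we write $a\preceq_\eta b$ if $\dist(b-a,K)\le\eta$ or, equivalently, if
\[
q(a)\le q(b)+\eta\quad\text{for all }q\in Q.
\]
Such inequalities can be added and chained, and their errors add up. Put $\|y\|_Q:=\max_{q\in Q}|q(y)|$. Evaluation at $q\in Q$ shows that $a\preceq_\eta y\preceq_\eta b$ implies
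\begin{equation}\label{sandwich}
\|y\|_Q\le\max\{\|a\|_Q,\|b\|_Q\}+\eta,\qquad \|y-b\|_Q\le\|b-a\|_Q+\eta.
\end{equation}

\begin{fact}\label{fa:norm}
If $K$ is normal, then $\|y\|_Q\le\|y\|\le(1+2\gamma)\|y\|_Q$.
\end{fact}
\begin{proof}
For $c>\|y\|_Q$ there are $a,b$ of norm less than $c$ with $y+a\in K$ and $b-y\in K$. Then $0\le_K y+a\le_K a+b$, so $\|y\|\le c+2\gamma c$.
\end{proof}

We shall work with a vector form of the approximate convexity of \citet{NLT}.

\begin{definition}
Let $f:\Omega\to Y$ be continuous. An open ball $U\subset\Omega$ is an \emph{$\eta$-ball} if
\[
f(\lambda x+(1-\lambda)y)\preceq_{\eta\lambda(1-\lambda)\|x-y\|}\lambda f(x)+(1-\lambda)f(y)
\]
for $x,y\in U$ and $\lambda\in[0,1]$. We call $f$ \emph{approximately $K$-convex} if, for every $\eta>0$, each point of $\Omega$ is the centre of an $\eta$-ball.
\end{definition}

Since $\min\{\lambda,1-\lambda\}\le2\lambda(1-\lambda)$, strongly cone paraconvex mappings are approximately $K$-convex. For $t\ne0$ put
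\[
D(x,t,h):=\frac{f(x+th)-f(x)}{t},\qquad J(x,t,h):=D(x,t,h)-D(x,-t,h).
\]
Let $V(x)$ be the set of $h\in X$ for which the \emph{two-sided} norm limit $f'(x;h):=\lim_{t\to0}D(x,t,h)$ exists. G\^ateaux differentiability at $x$ means that $V(x)=X$ and $f'(x;\cdot)$ is a bounded linear operator.

\begin{fact}\label{fa:mono}
Let $h\in B_X$, let $\tau<t$ be nonzero, and let $x$, $x+\tau h$, $x+th$ lie in one $\eta$-ball. Then $D(x,\tau,h)\preceq_\eta D(x,t,h)$.
\end{fact}
\begin{proof}
Write $[a,b]:=(f(x+bh)-f(x+ah))/(b-a)$, and let $a<b<c$ be the numbers $0,\tau,t$ in increasing order. Apply the definition to $x+ah$, $x+ch$ and $\lambda=(c-b)/(c-a)$, and divide by $\lambda(1-\lambda)(c-a)$. This gives $[a,b]\preceq_\eta[b,c]$. As $[a,c]$ is a convex combination of these two vectors, also $[a,b]\preceq_\eta[a,c]\preceq_\eta[b,c]$.
\end{proof}

Let $h\in B_X$ and $t>0$, and let $x\pm th$ lie in one $\eta$-ball. Fact \ref{fa:mono} and \eqref{sandwich} give
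\begin{align}
0&\preceq_\eta J(x,t,h),\label{Jpos}\\
\|J(x,\tau,h)\|_Q&\le\|J(x,t,h)\|_Q+2\eta&&(0<\tau<t),\label{Jmono}\\
\|D(x,\tau,h)-D(x,t,h)\|_Q&\le\|J(x,t,h)\|_Q+\eta&&(0<|\tau|<t).\label{Dosc}
\end{align}

\begin{proposition}\label{pr:basic}
Let $K$ be normal and let $f$ be approximately $K$-convex.
\begin{itemize}
\item[(i)] The mapping $f$ is locally Lipschitz.
\item[(ii)] For nonempty $M\subset B_X$ the limit
\[
j(x,M):=\lim_{t\downarrow0}\sup_{h\in M}\|J(x,t,h)\|_Q
\]
exists and is upper semicontinuous in $x$. The function $j(x,h):=j(x,\{h\})$ is continuous in $h\in B_X$.
\item[(iii)] A vector $h\in B_X$ belongs to $V(x)$ if and only if $j(x,h)=0$. For $h\in V(x)$ we have $D(y,\tau,h)\to f'(x;h)$ as $(y,\tau)\to(x,0)$.
\item[(iv)] $V(x)$ is a closed subspace on which $f'(x;\cdot)$ is bounded and linear.
\item[(v)] $f$ is Fr\'echet differentiable at $x$ if and only if $j(x,B_X)=0$.
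\end{itemize}
\end{proposition}
\begin{proof}
(i) Take a $1$-ball $B(x_0,3\rho)$ on which $\|f\|\le c$. For distinct $x,y\in B(x_0,\rho)$ let $t=\|y-x\|$ and $h=(y-x)/t$. Then
\[
D(x,-2\rho,h)\preceq_1D(x,t,h)\preceq_1D(x,2\rho,h).
\]
Hence $\|D(x,t,h)\|_Q\le c/\rho+1$, and Fact \ref{fa:norm} applies.

(ii) Denote the supremum by $\varphi(x,t)$. The limit exists by \eqref{Jmono}, because $\eta$ is arbitrary. Given $\eta$, for each small $t$ we have $j(y,M)\le\varphi(y,t)+2\eta$ for $y$ near $x$, and $\varphi(\cdot,t)$ is continuous at $x$ by (i). Letting $y\to x$, then $t\downarrow0$, then $\eta\downarrow0$ proves upper semicontinuity. If $L$ is a Lipschitz constant near $x$, then $|j(x,h)-j(x,h')|\le2L\|h-h'\|$.

(iii) Clearly $j(x,h)=0$ for $h\in V(x)\cap B_X$. The converse follows from \eqref{Dosc} and the Cauchy criterion. For such $h$ and small $t$, inequality \eqref{Dosc} at $y$ bounds the upper limit of $\|D(y,\tau,h)-f'(x;h)\|_Q$ by
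\[
\|J(x,t,h)\|_Q+\eta+\|D(x,t,h)-f'(x;h)\|_Q,
\]
which can be made arbitrarily small. Other $h\in V(x)$ are handled by scaling.

(iv) Homogeneity is clear. Additivity follows from (iii) and the identity $D(x,t,h+h')=D(x+th,t,h')+D(x,t,h)$. Closedness follows from (ii) and (iii), and boundedness from (i).

(v) Necessity is clear. For sufficiency use (iii) and (iv), and let $\tau\to0$ in \eqref{Dosc}.
\end{proof}

\section{G\^ateaux differentiability}\label{sec:G}

Let $\mathcal T$ be the set of finite sequences of zeros and ones. We write $|s|$ for the length of $s$, and $r\supseteq s$ if $r$ extends or equals $s$.

\begin{definition}
A \emph{splitting tree} in $K$ is a family $(u_s)_{s\in\mathcal T}\subset K$ such that $u_{s0}+u_{s1}\le_Ku_s$ for all $s$, and $\inf_s\|u_s\|>0$.
\end{definition}

A countably Daniell cone contains no splitting tree. Indeed, the vectors $u_\emptyset-\sum_{i<m}u_{0^i1}$ would form a decreasing, nonconvergent sequence in $K$. The next lemma allows summable errors in the construction of a tree.

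\begin{lemma}\label{le:tree}
Let $w_s\in Y$ and $\delta_s>0$, $s\in\mathcal T$, satisfy
\[
0\preceq_{\delta_s}w_s,\qquad w_{s0}+w_{s1}\preceq_{\delta_s}w_s,\qquad \inf_s\|w_s\|>2\sum_s\delta_s.
\]
Then $K$ contains a splitting tree.
\end{lemma}
\begin{proof}
Choose $e_s$ with $\|e_s\|\le2\delta_s$ and $w_s-w_{s0}-w_{s1}+e_s\in K$. Put $u_s:=w_s+\sum_{r\supseteq s}e_r$. Then $u_s-u_{s0}-u_{s1}\in K$ and $\inf_s\|u_s\|>0$. For $m\ge|s|$,
\[
u_s\ge_K\sum_{r\supseteq s,\,|r|=m}u_r=\sum_{r\supseteq s,\,|r|=m}w_r+\sum_{r\supseteq s,\,|r|\ge m}e_r.
\]
Hence $\dist(u_s,K)\le3\sum_{|r|\ge m}\delta_r$ for all large $m$, and so $u_s\in K$.
\end{proof}

The last part of the following proof is an elementary positive counterpart of the theorem of \citet{Ros} that an operator on $C[0,1]$ whose adjoint has nonseparable range fixes a copy of $C[0,1]$.

\begin{proposition}\label{pr:emb}
The cone $K$ contains no splitting tree if and only if $K$ is normal and there is no positive embedding of $C[0,1]$ into $Y$.
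\end{proposition}
\begin{proof}
If $K$ is not normal, choose $0\le_Ka_m\le_Kb_m$ with $\|a_m\|=1$ and $\|b_m\|\le4^{-m-2}$, $m\ge0$. Since $a_m-2a_{m+1}+2b_{m+1}\in K$, Lemma \ref{le:tree} applies to $w_s=a_{|s|}$ and $\delta_s=2\cdot4^{-|s|-3}$.

The nonnegative cone of $C[0,1]$ contains a splitting tree. Take functions $0\le\psi_s\le1$, each equal to $1$ on an interval, such that $\psi_{s0}$ and $\psi_{s1}$ have disjoint supports inside the interval of $\psi_s$. A positive embedding carries this tree to a splitting tree in $K$.

It remains to construct a positive embedding when $K$ is normal and contains a splitting tree $(u_s)$. Let $\varepsilon:=\inf_s\|u_s\|_Q>0$. Define $v_\emptyset:=u_\emptyset$, $v_{s0}:=u_{s0}$ and $v_{s1}:=v_s-u_{s0}$. Then $v_s=v_{s0}+v_{s1}$ and, by induction, $v_s\ge_Ku_s$.

Let $\Delta=\{0,1\}^{\mathbb N}$, and let $[s]\subset\Delta$ be the cylinder determined by $s$. The formula $S\chi_{[s]}=v_s$ defines a positive linear operator on the locally constant functions. It satisfies $-\|\varphi\|v_\emptyset\le_KS\varphi\le_K\|\varphi\|v_\emptyset$, so it extends to a bounded positive operator $S:C(\Delta)\to Y$.

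For $\sigma\in\Delta$ the sets $\{q\in Q:q(v_{\sigma|m})\ge\varepsilon\}$ are nonempty, weak$^*$ compact and decreasing in $m$. Take $q_\sigma$ in their intersection. The positive measure $\mu_\sigma:=S^*q_\sigma$ satisfies $\mu_\sigma(\{\sigma\})\ge\varepsilon$. The countably many sets
\[
A_s:=\{\sigma\in[s]:\mu_\sigma([s]\setminus\{\sigma\})<\varepsilon/2\}
\]
cover $\Delta$. By Baire's theorem, the closure of some $A_s$ contains a cylinder $[r]\subset[s]$.

Fix a continuous surjection $\pi:[r]\to[0,1]$. Put $I\psi:=S\widetilde\psi$, where $\widetilde\psi=\psi\circ\pi$ on $[r]$ and $\widetilde\psi=0$ elsewhere. Then $I:C[0,1]\to Y$ is bounded and positive, and for $\sigma\in A_s\cap[r]$,
\[
\|I\psi\|\ge\Big|\int\widetilde\psi\,d\mu_\sigma\Big|\ge\varepsilon|\psi(\pi(\sigma))|-\frac\varepsilon2\|\psi\|.
\]
These points $\pi(\sigma)$ are dense in $[0,1]$, so $\|I\psi\|\ge\varepsilon\|\psi\|/2$.
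\end{proof}

A \emph{Lipschitz surface of codimension $n\ge1$} is a set $\{z+\varphi(z):z\in Z\}$, where $X=Z\oplus E$, the subspace $Z$ is closed, $\dim E=n$, and $\varphi:Z\to E$ is Lipschitz. For $n=1$ it is a \emph{Lipschitz hypersurface}. These sets are closed and nowhere dense. In $\mathbb R$ they are single points.

\begin{proposition}\label{pr:sing}
Let $X$ be separable, let $K$ contain no splitting tree, and let $f:\Omega\to Y$ be approximately $K$-convex. Let $E\subset X$ be a subspace of finite dimension $n\ge1$ and let $\varepsilon>0$. Then
\[
N(E,\varepsilon):=\{x\in\Omega:j(x,h)\ge\varepsilon\text{ for all }h\in S_E\}
\]
is closed in $\Omega$ and is covered by countably many Lipschitz surfaces of codimension $n$.
\end{proposition}
\begin{proof}
The cone is normal by Proposition \ref{pr:emb}, and $N:=N(E,\varepsilon)$ is closed in $\Omega$ by Proposition \ref{pr:basic}(ii). Call a set \emph{small} if it has a cover of the required kind, and suppose that $N$ is not small. Remove from $N$ all open sets $W$ for which $N\cap W$ is small, and call the remainder $F$. By the Lindel\"of property $N\setminus F$ is small. Hence $F\ne\emptyset$, and $F\cap W$ is not small for any open $W$ meeting $F$. Being closed in $\Omega$, the set $F$ is a Baire space.

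\emph{Step 1: directions of chords.} For $x\in F$ let $H(x)$ be the set of those $h\in S_E$ for which there are $y_i\ne z_i$ in $F$ with
\[
y_i\to x,\qquad z_i\to x,\qquad \frac{z_i-y_i}{\|z_i-y_i\|}\to h.
\]
We check that $H(x)\ne\emptyset$. Let $P$ be a bounded projection with kernel $E$ and range $Z$. Suppose that $\|P(z-y)\|\ge c\|z-y\|$ for some $c>0$ and all $y,z\in F\cap W$, where $W$ is an open neighbourhood of $x$. Then $F\cap W$ is the graph of a Lipschitz mapping from a subset of $Z$ to $E$. This mapping extends, coordinate by coordinate, to a Lipschitz mapping on $Z$. So $F\cap W$ is small, which is impossible. Consequently there are normalized chords, with ends tending to $x$, whose images under $P$ tend to $0$. As $\dim E<\infty$, a subsequence converges to a point of $S_E$.

The set $\{(x,h):h\in H(x)\}$ is closed in $F\times S_E$. For each $m$ cover $S_E$ by finitely many compact subsets of diameter less than $1/m$. For each of these countably many sets $A$, the set
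\[
F_A:=\{x\in F:H(x)\cap A\ne\emptyset\}
\]
is closed in $F$. Removing from $F$ the relative boundaries of all $F_A$ leaves a set $G$ dense in $F$. (This is the argument of \citet{Fort}.) If $x\in G$ and $h\in H(x)\cap A$, then $H(y)$ meets $A$ for all $y\in F$ near $x$. Since the ends of a chord can be moved slightly into $G$, we obtain the following property.
\begin{itemize}
\item[$(*)$] Given $x\in G$, $h\in H(x)$ and $\rho>0$, there are distinct $y,z\in G\cap B(x,\rho)$ and $h'\in H(y)$, $h''\in H(z)$ such that $h'$, $h''$ and $e:=(z-y)/\|z-y\|$ all belong to $B(h,\rho)$.
\end{itemize}

\emph{Step 2: construction of a tree.} Fix an open ball $W\subset\Omega$ which meets $G$ and on which $f$ is $L$-Lipschitz. Fix $\eta_s>0$ with $\sum_{s\in\mathcal T}\eta_s<\varepsilon/16$. We construct $x_s\in G$, $h_s\in H(x_s)$, $t_s>0$ and $\eta_s$-balls $U_s\subset W$ containing $x_s\pm t_sh_s$, such that the vectors $w_s:=J(x_s,t_s,h_s)$ satisfy
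\begin{equation}\label{super}
w_{s0}+w_{s1}\preceq_{7\eta_s}w_s.
\end{equation}
At the root take any $x_\emptyset\in G\cap W$, any $h_\emptyset\in H(x_\emptyset)$, an $\eta_\emptyset$-ball $U_\emptyset\subset W$ centred at $x_\emptyset$, and $t_\emptyset$ smaller than its radius.

Suppose the data at $s$ are given, and write $t=t_s$, $\eta=\eta_s$. Apply $(*)$ to $x_s$ and $h_s$ with $\rho$ so small that $4L\rho\le\eta$, the points $y$, $z$, $y-te$, $z+te$ lie in $U_s$, and
\begin{equation}\label{near}
\|D(z,t,e)-D(y,-t,e)-w_s\|\le\eta.
\end{equation}
This is possible because $t$ is fixed and $f$ is continuous. Put $(x_{s0},h_{s0}):=(y,h')$, $(x_{s1},h_{s1}):=(z,h'')$ and $d:=\|z-y\|$. For $i=0,1$ choose an $\eta_{si}$-ball $U_{si}\subset U_s$ centred at $x_{si}$. Let $t_{s0}=t_{s1}=\tau>0$ be smaller than $t$, $d$ and the radii of both balls.

Fact \ref{fa:mono}, applied in $U_s$, gives
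\begin{gather*}
D(y,-t,e)\preceq_\eta D(y,-\tau,e),\qquad D(z,\tau,e)\preceq_\eta D(z,t,e),\\
D(y,\tau,e)\preceq_\eta D(y,d,e)=D(z,-d,e)\preceq_\eta D(z,-\tau,e).
\end{gather*}
Adding these inequalities, we get
\[
J(y,\tau,e)+J(z,\tau,e)\preceq_{4\eta}D(z,t,e)-D(y,-t,e).
\]
The two terms on the left differ from $w_{s0}$ and $w_{s1}$ by at most $4L\rho\le\eta$ each. Together with \eqref{near} this proves \eqref{super}.

Finally, $0\preceq_{\eta_s}w_s$ by \eqref{Jpos}, and \eqref{Jmono} gives
\[
\|w_s\|\ge j(x_s,h_s)-2\eta_s\ge\frac{7\varepsilon}8>2\sum_{r\in\mathcal T}7\eta_r.
\]
Lemma \ref{le:tree} with $\delta_s=7\eta_s$ produces a splitting tree in $K$, a contradiction.
\end{proof}

For approximately $K$-convex $f$ and normal $K$, put
\[
\Sigma_n(f):=\{x\in\Omega:\codim V(x)\ge n\}.
\]
By Proposition \ref{pr:basic}(iv), $\Sigma_1(f)$ is exactly the set where $f$ is not G\^ateaux differentiable. We can now prove the main result.

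\begin{theorem}\label{th:G}
For a closed convex cone $K$ in a Banach space $Y$ the following are equivalent.
\begin{itemize}
\item[(a)] $K$ is normal and there is no positive embedding of $C[0,1]$ into $Y$.
\item[(b)] $K$ is normal and, for every separable $X$, every approximately $K$-convex $f:\Omega\to Y$ and every $n\ge1$, the set $\Sigma_n(f)$ is an $F_\sigma$ set covered by countably many Lipschitz surfaces of codimension $n$.
\item[(c)] For every separable $X$, each strongly cone paraconvex $f:\Omega\to Y$ is G\^ateaux differentiable on a dense $G_\delta$ subset of $\Omega$.
\item[(d)] Every continuous $K$-convex $f:(0,1)\to Y$ has a point of differentiability.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Fix a countable dense subset of $X$, and let $\mathcal E$ be the countable family of $n$-dimensional subspaces spanned by its elements. Let $x\in\Sigma_n(f)$. The sum of $V(x)$ and a subspace of dimension less than $n$ is closed and proper. Choosing vectors one at a time, we therefore find $E\in\mathcal E$ with $E\cap V(x)=\{0\}$. The function $j(x,\cdot)$ is continuous and positive on the compact set $S_E$, so $x\in N(E,1/m)$ for some $m$. Conversely, $x\in N(E,1/m)$ implies $E\cap V(x)=\{0\}$. Thus
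\[
\Sigma_n(f)=\bigcup_{E\in\mathcal E}\bigcup_{m\ge1}N(E,1/m),
\]
and Propositions \ref{pr:emb} and \ref{pr:sing} apply.

The implication (b)$\Rightarrow$(c) follows from Baire's theorem, and (c)$\Rightarrow$(d) is trivial.

(d)$\Rightarrow$(a). Suppose $I$ is a positive embedding, and let $f(t):=I(|t-\cdot|)$. This mapping is Lipschitz and $K$-convex. For $\tau>0$ the vector $J(t,\tau,1)$ is the image under $I$ of a function whose value at $t$ is $2$. Its norm is therefore bounded away from $0$, and $f$ is nowhere differentiable on $(0,1)$.

Suppose $K$ is not normal. We use a Weierstrass series. Choose $0\le_Ka_m\le_Kb_m$ with $\|a_m\|=1$ and $\|b_m\|\le10^{-4m}$, and put
\[
g(t):=\sum_{m\ge1}10^{-m}\cos(100^mt)\,a_m,\qquad f(t):=g(t)+\frac{t^2}2\sum_{m\ge1}10^{3m}b_m.
\]
The $m$-th term of $f$ has second derivative $10^{3m}(b_m-\cos(100^mt)a_m)\in K$. Hence $f$ is continuous and $K$-convex. For any $t$ and $m$ there is $\tau$ with $0<|\tau|\le\pi100^{-m}$ and $|\cos(100^m(t+\tau))-\cos(100^mt)|\ge1$. Then
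\[
\|g(t+\tau)-g(t)\|\ge10^{-m}-|\tau|\sum_{i<m}10^i-2\sum_{i>m}10^{-i}\ge\Big(1-\frac{\pi+2}9\Big)10^{-m}.
\]
So the difference quotients of $g$ are unbounded at every point, and $f$ is nowhere differentiable.
\end{proof}

\begin{corollary}\label{co:G}
Statements (b)--(d) hold for all closed convex normal cones in $Y$ if and only if $Y$ has no subspace isomorphic to $C[0,1]$.
\end{corollary}
\begin{proof}
Sufficiency is immediate. If $I:C[0,1]\to Y$ is an isomorphic embedding, the image of the nonnegative cone is a closed normal cone which fails (a).
\end{proof}

In particular the corollary covers every space without a copy of $c_0$ and every space without a copy of $\ell_1$, separable or not.

\begin{example}
Let $Y=c$ be the space of convergent sequences with its usual cone. Since $c^*$ is separable, (a) holds. The cone is not countably Daniell, and directional derivatives need not exist. Indeed, for the $K$-convex mapping $f(t)=((t-1/m)^+)_{m\ge1}$ the quotients $f(t)/t$, $t>0$, have norm $1$ and tend to $0$ coordinatewise as $t\downarrow0$.
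\end{example}

\section{Fr\'echet differentiability}\label{sec:F}

The space $X$ is no longer assumed separable. We use the theorem of \citet{Pre}: a locally Lipschitz real function on an open subset of an Asplund space is Fr\'echet differentiable on a dense set. First we note that the bounded base argument of \citet{Bor82} gives Theorem \ref{th:BL}(ii) without separability or reflexivity.

\begin{fact}\label{fa:base}
If $X$ is Asplund and $K$ has a bounded base, then every approximately $K$-convex $f:\Omega\to Y$ is Fr\'echet differentiable on a dense $G_\delta$ set.
\end{fact}
\begin{proof}
There is $y^*\in K^*$ with $\|k\|\le y^*(k)$ on $K$. Hence $K$ is normal, and $0\preceq_\eta z$ implies $\|z\|\le y^*(z)+\eta(1+\|y^*\|)$. By \eqref{Jpos}, $j(x,B_X)=0$ wherever $y^*\circ f$ is Fr\'echet differentiable. Apply Proposition \ref{pr:basic}(ii) and (v).
\end{proof}

For the rest of this section $Y$ is a Banach lattice and $K=Y_+$, so that $\dist(y,K)=\|y^-\|$. A set $A\subset Y$ is \emph{almost order bounded} if for each $\varepsilon>0$ there is $u\ge0$ with $\|(|y|-u)^+\|\le\varepsilon$ for all $y\in A$. An operator $T:X\to Y$ is \emph{semi-compact} if $T(B_X)$ is almost order bounded.

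The lattice $Y$ is a \emph{KB-space} if its norm bounded monotone sequences converge. This holds if and only if $Y$ has no closed sublattice isomorphic to $c_0$ as a lattice, and if and only if $Y$ is weakly sequentially complete. KB-spaces are Dedekind complete. For these facts see \citet[Sections 2.4 and 2.5]{MN}. The cone of a KB-space is countably Daniell, so it satisfies the conditions of Theorem \ref{th:G}.

The first lemma is a known property of order continuous norms \citep[see][Chapter 4]{AB}. We include its short proof.

\begin{lemma}\label{le:control}
Let $Y$ be a KB-space, $u\ge0$ and $\varepsilon>0$. There is $y^*\in K^*$ such that $\|z\|\le y^*(z)+\varepsilon$ whenever $0\le z\le u$.
\end{lemma}
\begin{proof}
Otherwise we can choose inductively $z_m\in[0,u]$ and $q_m\in Q$ with
\[
q_m(z_m)=\|z_m\|>\varepsilon+2^m\sum_{i<m}q_i(z_m).
\]
Thus $q_i(z_m)\le2^{-m}\|u\|$ for $i<m$. The vectors $v_m:=\lim_l(z_m\vee\dots\vee z_l)$ decrease, so they converge. But $q_m(v_m)>\varepsilon$, while $q_m(v_{m+1})\le\sum_{l>m}q_m(z_l)\le2^{-m}\|u\|$.
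\end{proof}

\begin{lemma}\label{le:sub}
Let $Y$ be a KB-space, let $f$ be approximately $K$-convex, and let $x\in\Omega$. Then $f'_+(x;h):=\lim_{t\downarrow0}D(x,t,h)$ exists for all $h$, and there is a bounded linear $T:X\to Y$ with
\[
-f'_+(x;-h)\le Th\le f'_+(x;h)\qquad(h\in X).
\]
\end{lemma}
\begin{proof}
Suppose the limit does not exist for some $h\in B_X$. Then there are $c>0$ and $t_m\downarrow0$ such that $x+t_mh$ lies in a $2^{-m}$-ball centred at $x$, and $d_m:=D(x,t_m,h)$ satisfies $\|d_{2m}-d_{2m+1}\|\ge c$. By Fact \ref{fa:mono}, $e_m:=(d_{m+1}-d_m)^+$ has norm at most $2^{-m}$. The sequence $d_m+\sum_{i\ge m}e_i$ is decreasing and norm bounded. So $(d_m)$ converges, a contradiction.

For each $\eta>0$ and small $t>0$ we have
\[
D(x,t,h+h')\preceq_{\eta\|h-h'\|/2}D(x,2t,h)+D(x,2t,h').
\]
Hence $f'_+(x;\cdot)$ is sublinear. As $Y$ is Dedekind complete, the Hahn--Banach--Kantorovich theorem gives a linear $T\le f'_+(x;\cdot)$. The two-sided estimate follows, and it shows that $T$ is bounded, because $f$ is locally Lipschitz.
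\end{proof}

The next proposition passes from linear operators to difference quotients of nonlinear mappings. It replaces the assumption of order boundedness.

\begin{proposition}\label{pr:aob}
Let $Y$ be a KB-space and let every bounded linear operator $X\to Y$ be semi-compact. Let $f$ be approximately $K$-convex, let $W\subset\Omega$ be nonempty and open, and let $\varepsilon>0$. There are an open ball $U\subset W$ and $u\ge0$ such that
\[
\|(|D(x,t,h)|-u)^+\|\le\varepsilon\qquad(h\in B_X,\ t\ne0,\ x,x+th\in U).
\]
\end{proposition}
\begin{proof}
The set $C_u:=\{y:\|(|y|-u)^+\|\le\varepsilon\}$ is closed and convex. By Theorem \ref{th:G}, the locally Lipschitz mapping $\tau\mapsto f(x+\tau h)$ is differentiable outside a countable set. So $D(x,t,h)$ lies in the closed convex hull of its derivatives between $0$ and $t$. It is therefore enough to find $U$ and $u$ with $f'(x;h)\in C_u$ for all $x\in U$ and $h\in V(x)\cap B_X$.

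Suppose there are none. Start with any open ball $U_1\subset W$. Given $U_m$ and $d_1,\dots,d_{m-1}$, put $u_m:=\sum_{i<m}|d_i|$. Choose $x_m\in U_m$ and $h_m\in V(x_m)\cap B_X$ with
\[
d_m:=f'(x_m;h_m)\notin C_{u_m}.
\]
By Proposition \ref{pr:basic}(iii) there is an open ball $U_{m+1}$ centred at $x_m$, of radius less than $1/m$ and with closure in $U_m$, such that $\|D(y,t,h_m)-d_m\|\le1/m$ for $y\in U_{m+1}$ and small $t\ne0$.

Let $x\in\bigcap_mU_m$, and take $T$ from Lemma \ref{le:sub}. Both $f'_+(x;h_m)$ and $-f'_+(x;-h_m)$ are within $1/m$ of $d_m$, so $\|Th_m-d_m\|\le2/m$. Since $T$ is semi-compact, there is $v\ge0$ with $\|(|d_m|-v)^+\|\le\varepsilon/2+2/m$ for all $m$. From $|d_m|\le u_{m+1}$ we get
\[
(|d_m|-u_m)^+\le(|d_m|-v)^++(u_{m+1}\wedge v-u_m\wedge v).
\]
The last bracket tends to $0$, because $(u_m\wedge v)$ is increasing and bounded. Hence $d_m\in C_{u_m}$ for large $m$, a contradiction.
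\end{proof}

For finite-dimensional $X$ the two kinds of differentiability coincide for locally Lipschitz mappings, and Theorem \ref{th:G} applies. The remaining case is as follows.

\begin{theorem}\label{th:F}
Let $X$ be an infinite-dimensional Banach space, let $Y\ne\{0\}$ be a Banach lattice, and let $K=Y_+$. The following are equivalent.
\begin{itemize}
\item[(a)] $X$ is Asplund, $Y$ is a KB-space, and every bounded linear operator $X\to Y$ is semi-compact.
\item[(b)] Every approximately $K$-convex $f:\Omega\to Y$ is Fr\'echet differentiable on a dense $G_\delta$ subset of $\Omega$.
\item[(c)] Every continuous sublinear $f:X\to Y$ has a point of Fr\'echet differentiability.
\end{itemize}
The implication (a)$\Rightarrow$(b) holds in every dimension.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). By Proposition \ref{pr:basic} and Baire's theorem, it suffices to show that the open set $\{x:j(x,B_X)<4\varepsilon\}$ is dense for each $\varepsilon>0$. Given a nonempty open $W\subset\Omega$, take $U$ and $u$ from Proposition \ref{pr:aob}. Take $y^*$ from Lemma \ref{le:control} for $2u$ and $\varepsilon$. Let $x\in U$ be a point of Fr\'echet differentiability of $y^*\circ f$.

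For $h\in B_X$ and small $t>0$, the vector $z=J(x,t,h)$ satisfies $\|(|z|-2u)^+\|\le2\varepsilon$. Therefore
\[
\|z\|\le\big\||z|\wedge2u\big\|+2\varepsilon\le y^*(|z|)+3\varepsilon=y^*(z)+2y^*(z^-)+3\varepsilon.
\]
As $t\downarrow0$, we have $y^*(z)\to0$ by the choice of $x$, and $\|z^-\|\to0$ by \eqref{Jpos}. Both limits are uniform in $h\in B_X$. Hence $j(x,B_X)\le3\varepsilon$.

The implication (b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). A space which is not Asplund has an equivalent norm that is nowhere Fr\'echet differentiable \citep[Chapter 2]{Phe}. Its product with a nonzero element of $K$ would contradict (c). So $X$ is Asplund.

Let $T$ be a bounded linear operator from $X$ to any Banach lattice, and let $f(x):=|Tx|$. This mapping is continuous and sublinear. The identity $|a+b|+|a-b|=2(|a|\vee|b|)$ gives
\begin{equation}\label{modulus}
J(x,t,h)=2\big(|Th|-t^{-1}|Tx|\big)^+\qquad(t>0).
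\end{equation}
At a point of Fr\'echet differentiability this tends to $0$ uniformly on $B_X$, so $T$ is semi-compact. Thus (c) implies that all bounded linear operators $X\to Y$ are semi-compact.

If $Y$ is not a KB-space, there is a positive isomorphic embedding $I:c_0\to Y$. The Josefson--Nissenzweig theorem \citep[Chapter XII]{Die} provides a weak$^*$ null sequence $(x_m^*)\subset S_{X^*}$. The operator $Tx:=(x_m^*(x))_m$ into $c_0$ satisfies $\sup_{h\in B_X}\|(|Th|-u)^+\|=1$ for every $u\ge0$ in $c_0$. By \eqref{modulus}, the continuous sublinear mapping $x\mapsto I(|Tx|)$ is nowhere Fr\'echet differentiable, contrary to (c).
\end{proof}

A Banach lattice has the \emph{positive Schur property} if its positive weakly null sequences are norm null. In such a lattice relatively weakly compact sets are almost order bounded \citep[Proposition 3.6.2 and Corollary 3.6.8]{MN}.

\begin{corollary}
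Statement (b) of Theorem \ref{th:F} holds for all Asplund spaces $X$ if and only if $Y$ has the positive Schur property.
\end{corollary}
\begin{proof}
A lattice with this property has no sublattice $c_0$, so it is a weakly sequentially complete KB-space. An Asplund space $X$ does not contain $\ell_1$, so its bounded sequences have weakly Cauchy subsequences \citep[Chapter XI]{Die}. Hence every bounded operator $X\to Y$ is weakly compact, and thus semi-compact.

Conversely, assume (b) for all Asplund spaces. Then $Y$ is a KB-space. Let $z_m\ge0$ be weakly null. By \citet{DFJP}, the relatively weakly compact set $\{z_m\}$ lies in $T(B_X)$ for some bounded operator $T$ on a reflexive space $X$, which we may take infinite-dimensional. So $\{z_m\}$ is almost order bounded. For each $\varepsilon>0$, Lemma \ref{le:control} now gives $y^*\in K^*$ with $\|z_m\|\le y^*(z_m)+2\varepsilon$ for all $m$. Hence $\|z_m\|\to0$.
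\end{proof}

\begin{example}
Let $X=L_p[0,1]$ and $Y=L_r[0,1]$, where $1<p<\infty$ and $1\le r<\infty$. Put $p_0=\min\{p,2\}$. We show that the conditions of Theorem \ref{th:F} hold exactly when $r<p_0$.

If $T:X\to Y$ is not semi-compact, then $\{|Th|^r:h\in B_X\}$ is not uniformly integrable. So there are $c>0$, $h_i\in B_X$ and disjoint sets $A_i$ with $\int_{A_i}|Th_i|^r\ge c$. Averaging over independent signs $\epsilon_i$, and using Jensen's inequality on each $A_i$ and the type $p_0$ of $X$, we get
\[
cm\le\mathbb E\Big\|\sum_{i\le m}\epsilon_iTh_i\Big\|_r^r\le Cm^{r/p_0}\quad\text{for all }m.
\]
Thus $r\ge p_0$. Conversely, if $r\ge p_0$, compose a surjection $L_p\to\ell_{p_0}$ with the inclusion into $\ell_r$ and a lattice embedding $\ell_r\to L_r$. The image of $B_X$ contains a disjoint sequence bounded away from $0$, so this operator is not semi-compact.

For instance, strongly cone paraconvex mappings $L_2\to L_r$ with $1<r<2$ are generically Fr\'echet differentiable. Here the cone has no bounded base, and the mappings need not be locally order bounded.
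\end{example}

\section{Conclusions}\label{sec:C}

Theorems \ref{th:G} and \ref{th:F} and Fact \ref{fa:base} combine into the following strengthening of Theorem \ref{th:BL}.

\begin{theorem}
Let $X$ and $Y$ be Banach spaces, let $K\subset Y$ be a closed convex normal cone, and let $f:\Omega\to Y$ be strongly cone paraconvex or, more generally, approximately $K$-convex.
\begin{itemize}
\item[(i)] If $X$ is separable and $C[0,1]$ has no positive embedding into $Y$, then $f$ is G\^ateaux differentiable on a dense $G_\delta$ set whose complement in $\Omega$ is covered by countably many Lipschitz hypersurfaces.
\item[(ii)] Let $X$ be Asplund. If $K$ has a bounded base, or if $K$ is the positive cone of a KB-space $Y$ and all bounded linear operators $X\to Y$ are semi-compact, then $f$ is Fr\'echet differentiable on a dense $G_\delta$ set.
\end{itemize}
\end{theorem}

The assumptions on $(Y,K)$ in (i) are necessary. Separability of $X$ cannot simply be omitted, as the well-known example $x\mapsto|x|$ on $\ell_2(\Gamma)$, with $\Gamma$ uncountable, shows. The lattice condition in (ii) is necessary when $Y$ is a lattice and $X$ is infinite-dimensional. We do not characterize Fr\'echet differentiability for cones that are not lattice cones. We also leave open whether, for $K$-convex $f$, the hypersurfaces in (i) can always be taken delta-convex, as they can for real convex functions \citep{Zaj79}.

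\end{document}
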